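# All Facets with Right-Hand Side One of the Maximum Common Induced Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** For arbitrary input graphs, we classify the facets of the Maximum Common Induced Subgraph (**MCIS**) polytope that have integer coefficients and right-hand side one. They come from a single family, the pattern inequalities, under three necessary and sufficient conditions. The facet theorem of Piva and de Souza for SeqClique-SeqIS inequalities is a special case. For every large $n$, there are two $n$-vertex graphs on which the facet families of those authors leave a dual bound of at least $n/3$, whereas the pattern inequalities give the exact optimum, which is $O(\sqrt n\log^{3/2}n)$. This gain is best possible up to the logarithmic factor. We also show that the maximum number of facets with integer coefficients is $n^{(1+o(1))n}$ for right-hand side one and $2^{\Theta(n^2)}$ for right-hand side two.

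**Keywords** Maximum Common Induced Subgraph · Facets · Association Graph · Linear Relaxations

## 1 Introduction

The similarity of two molecules or two images is often measured by the largest structure that their graphs share (Raymond and Willett, 2002; Pelillo et al, 1999). One version of this question is the $\mathcal{NP}$-hard Maximum Common Induced Subgraph problem (**MCIS**):

> **Input:** graphs $G$ and $H$.
>
> **Goal:** find a graph with as many vertices as possible that has an induced copy in both.

The polytope of this problem was studied by Piva and de Souza (2012). Their Proposition 5 states that the SeqClique-SeqIS inequalities, built from a sequence of cliques in one graph and a sequence of independent sets in the other, define facets when all these sets have at least two vertices. They also give unique mapping inequalities and lifted SeqClique-SeqIS inequalities, with further proofs in (Piva and de Souza, 2011). All these families have right-hand side one. As those authors observe, they correspond to particular independent sets of the association graph of $G$ and $H$, and they suggest studying the special structure of that graph.

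Two later papers are close to this question. Dervovic (2018) determines when the association graph is perfect. Dravec and Peterin (2026, Theorem 2) describe the independent sets of the modular product, which is the association graph with additional edges. These sets are unions of stars with independent sides, arranged along an arbitrary quotient graph, and our patterns play the role of their quotient graphs. Their theorem does not address maximality, and the additional edges exclude all the facets of the proposition quoted above.

In this work we describe every facet with integer coefficients and right-hand side one. The results are the following, where $n$ is the number of vertices of each input graph.

- These facets are exactly the pattern inequalities that satisfy three explicit conditions (Proposition 4, the main result). In particular, we obtain a necessary and sufficient condition for the SeqClique-SeqIS inequalities (Proposition 5).
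- Their maximum number is $n^{(1+o(1))n}$, whereas Proposition 5 of Piva and de Souza yields at most $n^{(1/2+o(1))n}$. For right-hand side two, the maximum is $2^{\Theta(n^2)}$ (Propositions 6 and 7).
- The new facets can lower the dual bound of the earlier facet families by a factor $\Omega(\sqrt n/\log^{3/2}n)$, and never by more than $\sqrt{5n}$ (Propositions 8 and 9). With a weighted objective the factor can be $\Omega(n/\log n)$ (Proposition 10).

Section 2 fixes the notation and Section 3 recalls the model. Section 4 classifies and counts the facets, and Section 5 measures their strength. Section 6 contains final remarks.

## 2 Basic definitions

*Graph Theory.* Graphs are finite and simple, and logarithms are to base 2. We abbreviate independent set to IS, and write $\omega$ and $\alpha$ for the largest size of a clique and of an IS. A vertex set is *homogeneous* if it is a clique or an IS. A *cluster graph* is a disjoint union of cliques. Two vertices are *twins* if every other vertex is adjacent to both or to neither. Being equal or twins is an equivalence relation whose classes are homogeneous.

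*Colors.* The sets $V(G)$ and $V(H)$ are disjoint and nonempty. Two distinct vertices of the same input graph have the *color*

$$c(u,v)=\begin{cases}1&\text{if } uv \text{ is an edge of } G \text{ or a non-edge of } H,\\ 0&\text{otherwise.}\end{cases}$$

For disjoint sets $Z,Z'$ in the same graph, $c(Z,Z')=\delta$ means that $c(u,v)=\delta$ for all $u\in Z$ and $v\in Z'$. This holds vacuously if one of the sets is empty. We omit braces around single vertices, and put

$$U_\delta(Z)=\{v\in Z: c(v,Z\setminus v)=\delta\}.$$

If $|Z|=1$, then $U_0(Z)=U_1(Z)=Z$. Otherwise at most one of these sets is nonempty.

*Pairs.* A *pair* is an element of $V(G)\times V(H)$. We regard a set $S$ of pairs as a bipartite graph without isolated vertices, and speak of its sides, degrees and components. The neighbors of a vertex in this graph are its *partners*. Two vertices are *siblings* if both have degree one and they have the same partner. Finally, $y(S)=\sum_{(i,j)\in S}y_{ij}$.

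## 3 The Integer Programming Model

With $y_{ij}=1$ meaning that $i$ is mapped to $j$, the model of Piva and de Souza (2012) maximizes $\sum_{i,j}y_{ij}$ over the set $P$ of binary vectors satisfying

$$y(\{i\}\times V(H))\le1,\qquad y(V(G)\times\{j\})\le1\qquad\text{for all } i,j, \tag{1}$$

$$y(\{i,k\}\times\{j,l\})\le1\qquad\text{whenever } i\ne k,\ j\ne l,\ c(i,k)=c(j,l). \tag{2}$$

The **MCIS** polytope $\operatorname{conv}(P)$ contains the origin and the unit vectors, so it is full-dimensional.

Two distinct pairs $(i,j)$ and $(k,l)$ *conflict* if they share a vertex or if $c(i,k)=c(j,l)$. Otherwise they are *compatible*. The *association graph* $A$ has the pairs as vertices, with compatible pairs adjacent. Thus $P$ consists of the characteristic vectors of the cliques of $A$. We call a nonempty IS of $A$ a *conflict set*. The following fact is classical (Padberg, 1973).

**Proposition 1** *An inequality $\pi y\le1$ with integer coefficients defines a facet of $\operatorname{conv}(P)$ if, and only if, it is $y(S)\le1$ for a maximal conflict set $S$.*

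*Proof* Suppose that it defines a facet. If $\pi_e<0$, all tight points of $P$ have $y_e=0$, which is impossible. Validity then forces $\pi$ to be the characteristic vector of a conflict set $S$. If a pair $e$ could be added to $S$, all tight points would again have $y_e=0$.

Conversely, let $S$ be maximal. Take the solutions $\{e\}$ for $e\in S$ and, for each $e\notin S$, a solution $\{e,e'\}$ with $e'\in S$. Their vectors are $|V(G)||V(H)|$ linearly independent tight points. □

We also use the sequential lifting theorem (Padberg, 1973; Nemhauser and Trotter, 1974) in the following form. Let $b$ be a positive integer, and let $y(T)\le b$ define a facet of the clique polytope of the induced subgraph $A[T]$. Then the variables outside $T$ can be given coefficients in $\{0,\dots,b\}$ so that the inequality defines a facet of $\operatorname{conv}(P)$.

## 4 Facets of the MCIS Polytope

Proposition 1 leaves open what the maximal conflict sets look like in terms of $G$ and $H$. Section 4.1 constructs conflict sets, Section 4.2 proves the classification, and Sections 4.3 and 4.4 draw consequences. The definitions of Section 4.1 treat the two graphs alike, so an argument given for one side applies to the other as well.

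### 4.1 Pattern Inequalities

Let $X\subseteq V(G)$ and $Y\subseteq V(H)$ be nonempty. A *block* with sides $X,Y$ is either a star or a corona.

A *star* is the set $X\times Y$, when $|X|=1$ or $|Y|=1$.

A *corona of color $\varepsilon$*, when $|X|,|Y|\ge2$, is a set

$$(C\times I)\ \cup\ \bigcup_{i\in C}(\{i\}\times L_i)\ \cup\ \bigcup_{j\in I}(L_j\times\{j\}),$$

where:

- $C=U_\varepsilon(X)$ and $I=U_\varepsilon(Y)$ are nonempty;
- the sets $L_j$, $j\in I$, partition $X\setminus C$, and the sets $L_i$, $i\in C$, partition $Y\setminus I$, with empty parts allowed;
- $c(L_u,L_v)=\varepsilon$ for any two different parts on the same side.

Every block is connected. Special coronas already occur in inequalities (7) and (14) of Piva and de Souza (2012).

Now consider the *pattern inequality*

$$\sum_{s=1}^m y(B_s)\le1, \tag{3}$$

where:

- $m\ge1$, and $B_1,\dots,B_m$ are vertex-disjoint blocks, $B_s$ having sides $X_s,Y_s$;
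- for all $s\ne t$ there is a color $f(s,t)$ with $c(X_s,X_t)=c(Y_s,Y_t)=f(s,t)$.

Its *pattern* is the graph on $\{1,\dots,m\}$ in which $s$ and $t$ are adjacent when $f(s,t)=1$. A vertex of $G$ or $H$ that lies in no block is *outer*.

As an example, let $G$ be the path $a_1a_2a_3a_4$ and $H$ the path $b_3b_1b_4b_2$. Then

$$y_{a_1b_1}+y_{a_2b_2}+y_{a_3b_3}+y_{a_4b_4}\le1$$

has four stars as blocks and a path as its pattern. In the same instance, $C=\{a_2\}$, $I=\{b_2\}$, $L_{b_2}=\{a_1,a_3\}$ and $L_{a_2}=\{b_1,b_3\}$ give a corona of color 1.

**Proposition 2** *Every pattern inequality is valid for $\operatorname{conv}(P)$.*

*Proof* Let $(i,j)\in B_s$ and $(k,l)\in B_t$ be disjoint. If $s\ne t$, then $c(i,k)=f(s,t)=c(j,l)$. If $s=t$, the block is a corona, say of color $\varepsilon$. The vertices $i,k$ do not lie in a common part $L_v$, since that would give $j=l=v$. Hence $c(i,k)=\varepsilon$, and likewise $c(j,l)=\varepsilon$. So the union of the blocks is a conflict set. □

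### 4.2 Classification

We first show that this structure is forced.

**Proposition 3**

(a) *Let $B$ and $B'$ be vertex-disjoint connected sets of pairs, with sides $X,Y$ and $X',Y'$. Every pair of $B$ conflicts with every pair of $B'$ if, and only if, $c(X,X')=c(Y,Y')=\delta$ for some color $\delta$.*

(b) *For each component of a conflict set there is a color $\varepsilon$ such that any two vertices on the same side of the component are siblings or have color $\varepsilon$.*

(c) *Every component of a maximal conflict set is a block.*

*Proof* For disjoint conflicting pairs $e=(i,j)$ and $e'=(k,l)$, write $c(e,e')$ for the common value of $c(i,k)$ and $c(j,l)$. If $e'$ and $e''$ share a vertex, and both are disjoint from $e$ and conflict with it, then

$$c(e,e')=c(e,e''). \tag{4}$$

(a) Suppose that all the pairs conflict. By (4) and connectivity, $c(e,e')$ is constant over $e\in B$ and $e'\in B'$. This constant is $\delta$. The converse is immediate.

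(b) For a star there is nothing to prove. Any other component $B$ contains a path of three pairs. Let $\varepsilon$ be the color between the two end pairs of this path. Two vertices on the same side lie in two disjoint pairs unless they are siblings. It therefore suffices to show that any two disjoint pairs of $B$ have color $\varepsilon$.

Starting from the path, add the pairs of $B$ one at a time, keeping the set connected. Suppose that the current set $B'$ has the required property. Let the next pair $e$ have ends $u,v$, with $u$ a vertex of $B'$. Let $e'\in B'$ be disjoint from $e$, with ends $u',v'$, where $u'$ is on the side of $u$.

If $u$ and $u'$ are not siblings in $B'$, then $c(e,e')=c(u,u')=\varepsilon$. Otherwise their common partner in $B'$ is $v'$. As $B'$ is connected and is not a star, $v'$ has a partner $u''$ of degree at least two in $B'$. The vertices $u$ and $u''$ are distinct and are not siblings in $B'$. The pair $e''$ with ends $u'',v'$ is disjoint from $e$, so (4) gives

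$$c(e,e')=c(e,e'')=c(u,u'')=\varepsilon.$$

(c) Let $B$ be a component that is not a star, with sides $X,Y$, and take $\varepsilon$ from (b). Put $C=U_\varepsilon(X)$ and $I=U_\varepsilon(Y)$. By (b), all vertices of degree at least two belong to $C\cup I$. Since $B$ contains a path of three pairs, both $C$ and $I$ are nonempty.

A pair of $C\times I$ conflicts with all other pairs of $B$ by the definition of $U_\varepsilon$, and with those of the other components by (a). Maximality gives $C\times I\subseteq B$.

Every vertex of $B$ outside $C\cup I$ has degree one. Its partner has degree at least two and so lies in $C\cup I$. Let $L_v$ be the set of such vertices with partner $v$. Vertices in different parts are not siblings, so (b) shows that $B$ is a corona. □

Given a pattern inequality and $k\in X_s$, let $D(k)$ be the set of vertices of $Y_s$ that have a partner other than $k$. Consider the following conditions.

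**(F1)** If $s\ne t$ are twins in the pattern and $\delta=f(s,t)$, then $U_\delta(X_s)=\emptyset$ or $U_\delta(Y_t)=\emptyset$.

**(F2)** There are no index $s$, color $\varepsilon$, vertex $k\in U_\varepsilon(X_s)$ and outer vertex $l\in V(H)$ such that
$$c(l,D(k))=\varepsilon\quad\text{and}\quad c(l,Y_t)=f(s,t)\ \text{ for all } t\ne s.$$
The same holds with the two sides exchanged.

**(F3)** There are no outer vertices $k\in V(G)$, $l\in V(H)$ and colors $\delta_1,\dots,\delta_m$ such that $c(k,X_t)=c(l,Y_t)=\delta_t$ for all $t$.

Informally, no two blocks can be merged, no block can absorb an outer vertex, and no new block can be started.

**Proposition 4 (main result)** *Let $G$ and $H$ be arbitrary graphs. An inequality with integer coefficients and right-hand side one defines a facet of $\operatorname{conv}(P)$ if, and only if, it is a pattern inequality satisfying (F1), (F2) and (F3). Its blocks are uniquely determined.*

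*Proof* By Propositions 1, 3(a) and 3(c), every such facet is given by a pattern inequality. The blocks are the components of its support, so they are unique.

Now take any pattern inequality and let $S=\bigcup_sB_s$. Call a pair $(k,l)\notin S$ *free* if it conflicts with all of $S$. By Propositions 1 and 2, it remains to show that there is no free pair exactly when (F1)–(F3) hold.

We first claim that

$$\text{if }(k,l)\text{ is free and }k\in X_s,\text{ then }k\in U_0(X_s)\cup U_1(X_s). \tag{5}$$

Suppose not. Then there are $i,i'\in X_s\setminus k$ with $c(k,i)\ne c(k,i')$ such that $k,i,i'$ have a common partner $j$. For a star this is clear. For a corona of color $\varepsilon$, the vertex $k$ lies in some $L_j$. We take $i'\in C$ and any $i$ with $c(k,i)\ne\varepsilon$, which necessarily lies in $L_j$.

Since $(k,l)\notin S$, we have $l\ne j$. Conflict with $(i,j)$ and $(i',j)$ now gives $c(k,i)=c(l,j)=c(k,i')$, a contradiction. This proves (5), and the same statement holds for $l$.

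A pair $(k,l)\notin S$ has four possible positions.

**Case 1:** $k\in X_s$ and $l\in Y_s$. Then $B_s$ is a corona. If the pair were free, (5) would place it in $C\times I\subseteq S$. So there is no free pair of this kind.

**Case 2:** $k\in X_s$ and $l\in Y_t$ with $s\ne t$. Put $\delta=f(s,t)$. For $r\ne s,t$, the pair conflicts with all of $B_r$ exactly when $f(s,r)=f(t,r)$. Since $c(l,Y_s)=\delta$, it conflicts with all of $B_s$ exactly when $k\in U_\delta(X_s)$. Similarly, it conflicts with all of $B_t$ exactly when $l\in U_\delta(Y_t)$. So a free pair of this kind exists exactly when (F1) fails.

**Case 3:** exactly one end is outer, say $l$, and $k\in X_s$. By (5), we need only consider $k\in U_\varepsilon(X_s)$ for some $\varepsilon$. The pair then conflicts with all of $B_s$ exactly when $c(l,D(k))=\varepsilon$. For $t\ne s$, it conflicts with all of $B_t$ exactly when $c(l,Y_t)=f(s,t)$. So a free pair of this kind exists exactly when (F2) fails.

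**Case 4:** both ends are outer. Apply Proposition 3(a) to $\{(k,l)\}$ and each block. It shows that a free pair of this kind exists exactly when (F3) fails. □

If the pattern has no twins and there are no outer vertices, the three conditions hold automatically. Thus the four-term inequality of Section 4.1 defines a facet.

Every graph $F$ is the pattern of some facet. Take $G=F$, and obtain $H$ from the complement of $F$ by substituting a four-vertex path $Y_s$ for each vertex $s$. The stars $\{s\}\times Y_s$ leave no outer vertices, and $U_0(Y_s)=U_1(Y_s)=\emptyset$.

When $A$ is perfect, its clique polytope is described by nonnegativity and the IS inequalities (Chvátal, 1975). So, for the instances listed by Dervovic (2018), Proposition 4 gives every facet other than the nonnegativity constraints.

### 4.3 SeqClique-SeqIS Inequalities

Put $G_1=G$ and $H_1=H$. At step $s$, choose a maximal clique $C_s$ of $G_s$ and a maximal IS $I_s$ of $H_s$. Let $G_{s+1}$ be induced by the vertices of $G_s-C_s$ with no neighbor in $C_s$. Let $H_{s+1}$ be induced by the vertices of $H_s-I_s$ adjacent to all of $I_s$. Stop at the first $m$ for which $G_{m+1}$ or $H_{m+1}$ has no vertices. The SeqClique-SeqIS inequality is

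$$\sum_{s=1}^m y(C_s\times I_s)\le1. \tag{6}$$

It is a pattern inequality with an edgeless pattern.

**Proposition 5** *Inequality (6) defines a facet if, and only if:*

(i) *there are no distinct $s,t$ with $|C_s|=|I_t|=1$;*

(ii) *whenever $|C_s|=1$, no outer vertex of $H$ is adjacent to all of $\bigcup_{t\ne s}I_t$;*

(iii) *whenever $|I_s|=1$, every outer vertex of $G$ has a neighbor in $\bigcup_{t\ne s}C_t$.*

*Proof* Any two indices are twins and $f\equiv0$. The sets $U_0(C_s)$ and $U_0(I_t)$ are nonempty exactly when $C_s$ and $I_t$, respectively, are singletons. So (F1) is (i).

Suppose that $k\in C_s$ and $l$ violate (F2). Then $l$ lies in $H_s$. If $|C_s|\ge2$, we have $\varepsilon=1$ and $D(k)=I_s$, so $l$ extends $I_s$, which is impossible. If $|C_s|=1$, then $D(k)=\emptyset$, and the requirement is the one in (ii). The other half of (F2) gives (iii) in the same way.

Finally, suppose that $k,l$ violate (F3). If $s$ were the first index with $\delta_s=1$, then $k$ would extend $C_s$ in $G_s$. So all the $\delta_s$ are zero. Then $k$ lies in $G_{m+1}$ and $l$ lies in $H_{m+1}$, contrary to the stopping rule. □

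When all the sets have at least two vertices, (i)–(iii) are vacuous, and we recover Proposition 5 of Piva and de Souza (2012).

### 4.4 Number of Facets

Let both graphs have $n$ vertices. An inequality (6) without singletons is determined by $\bigcup C_s$, $\bigcup I_s$ and a bijection between at most $n/2$ cliques and as many ISs. There are thus at most $4^n\lfloor n/2\rfloor!=n^{(1/2+o(1))n}$ of them. For the whole class the exponent doubles.

**Proposition 6** *Over all instances with two $n$-vertex graphs, the maximum number of facets with integer coefficients and right-hand side one is $n^{(1+o(1))n}$. It is at most $(32n)^n$.*

*Proof* For the lower bound, take $r\sim n/\log n$ with $n-r$ even. Let $G$ consist of $r$ isolated vertices and $(n-r)/2$ disjoint edges, and let $H$ be a copy of its complement. Assign each edge of $G$ to a universal vertex of $H$, and each non-edge of $H$ to an isolated vertex of $G$. Each assignment specifies the parts $L_v$ of a corona of color 0 with sides $V(G),V(H)$. By Proposition 4, this gives $r^{n-r}=n^{(1-o(1))n}$ facets.

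For the upper bound, we encode a facet with $m$ blocks in three steps.

**Step 1.** Choose a pair of *representatives* $(i_s,j_s)\in B_s$, taken from $C\times I$ when $B_s$ is a corona. Record the outer vertices, the set $\{i_1,\dots,i_m\}$ and the map $i_s\mapsto j_s$. There are at most $4^n$, $2^n$ and $n^m$ choices, respectively. These data determine the pattern.

They also determine, for each non-outer vertex, the twin class of its block. Indeed, let $v\in X_s$ be different from $i_s$. The condition "$c(v,i_r)=f(t,r)$ for all $r\ne t$" holds for $t=s$, and any other $t$ that satisfies it is a twin of $s$. The same argument applies in $H$.

**Step 2.** Consider a twin class with at least two members, and let $\delta$ be the value of $f$ on it. Among the vertices of its blocks, join two vertices of the same graph when their color is $1-\delta$, and call the resulting components *pieces*. Each piece lies in one block.

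Call a block of the class *special* if both $U_\delta(X_s)$ and $U_\delta(Y_s)$ are nonempty. By (F1), the class has at most one special block. Record the set of all vertices of special blocks, over all such classes. This takes at most $4^n$ choices and identifies the sides of those blocks.

A corona that is not special has color $1-\delta$, so each of its sides is a piece containing a representative. In a star that is not special, one side is a representative and the other has no one-vertex piece. Hence every piece whose block is still unknown lies in a star, has at least two vertices and contains no representative. Record the block of each such piece.

**Step 3.** All the sides are now known. So are the stars, and the color $\varepsilon$ and the sets $C,I$ of each corona. In a corona, each $L_v$ is a union of components of the graph formed by color $1-\varepsilon$, and each of these components has at least two vertices. Record $v$ for each of them.

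The pieces and components labeled in Steps 2 and 3 are disjoint, have at least two vertices each, and avoid the $2m$ representatives. There are at most $n-m$ of them, each with at most $n$ possible labels. The number of encodings is therefore at most $4^n2^n4^nn^n$. □

This economy is particular to right-hand side one. For right-hand side two, the facets of a single instance already contain almost arbitrary binary matrices.

**Proposition 7** *Over all instances with two $n$-vertex graphs, the maximum number of facets with coprime integer coefficients and right-hand side two is $2^{\Theta(n^2)}$.*

*Proof* The coefficients lie in $\{0,1,2\}$, which gives the upper bound $3^{n^2}$.

Let $q=\lfloor n/3\rfloor\ge3$. The graph $G$ has a clique $\{a_1,a_1',\dots,a_q,a_q'\}$ and vertices $d_1,\dots,d_q$, where $d_i$ is adjacent only to $a_i$ and $a_i'$. The graph $H$ has disjoint edges $b_1b_1',\dots,b_qb_q'$ and a vertex $v$ adjacent to all their ends. Pad both graphs with isolated vertices.

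Let $M$ be any binary $q\times q$ matrix with $M_{11}=M_{31}=M_{12}=1$ and $M_{21}=M_{32}=0$. Let $T$ consist of the pairs

$$r_i=(d_i,v),\qquad e_{ij}=\begin{cases}(a_i,b_j)&\text{if }M_{ij}=1,\\(a_i',b_j')&\text{if }M_{ij}=0.\end{cases}$$

The edges of $A[T]$ are the $r_ie_{ij}$, and the $e_{ij}e_{kj}$ with $M_{ij}\ne M_{kj}$. So $A[T]$ has no triangle. It is connected, because the first column of $M$ is not constant. It also contains the odd cycle $r_1e_{11}e_{21}e_{31}r_3e_{32}e_{12}$.

The characteristic vectors of the edges of a connected non-bipartite graph span the whole space. Hence $y(T)\le2$ defines a facet of the clique polytope of $A[T]$. Lift it to a facet of $\operatorname{conv}(P)$.

If $M_{ij}=0$, then $\{r_i,e_{ij},(a_i,b_j)\}$ maps a triangle to a triangle, so the lifted coefficient of $(a_i,b_j)$ is zero. Thus the coefficient of $(a_i,b_j)$ equals $M_{ij}$ for all $i,j$, and we obtain $2^{q^2-5}$ distinct facets. □

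## 5 Strength of the Inequalities

By Proposition 3(a), a single color occurs between any two components of a conflict set. Call the set *uniform* if this color is the same for all choices of two components. We compare three relaxations in the nonnegative orthant:

- $Q_{\rm CI}$ is defined by (1) and the Clique-IS inequalities $y(X\times Y)\le1$, where one of $X,Y$ is a clique and the other is an IS;
- $Q_{\rm uni}$ is defined by $y(S)\le1$ for all uniform conflict sets $S$;
- $Q_{\rm pat}$ is defined by the facets of Proposition 4 or, equivalently, by $y(S)\le1$ for all conflict sets $S$.

Their optimal values satisfy $z_{\rm CI}\ge z_{\rm uni}\ge z_{\rm pat}\ge\mu$, where $\mu$ is the **MCIS** optimum.

All the facet families of Piva and de Souza (2012) are uniform. Their unique mapping and Clique-IS inequalities have connected supports. In their SeqClique-SeqIS inequalities, lifted or not, any two adjacent vertices of $G$ in the support have a common partner, so only color 0 occurs between components. When the graphs exchange roles, only color 1 occurs. Hence these families together give a bound between $z_{\rm uni}$ and $z_{\rm CI}$.

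We will use the following consequence of Proposition 3(b).

> (∗) Let $S$ be a uniform conflict set, and let $Z\subseteq V(G)$ be a set of its vertices containing no two siblings. Then $Z$ induces a cluster graph or the complement of one.

Indeed, $Z$ meets each component in a homogeneous set. Between these sets, either no edges or all edges are present.

The next construction uses Theorem 1.13 of Conlon et al (2024), of which we need this case: *as $d\to\infty$, the group $\mathbb F_5^d$, of order $m=5^d$, has a self-complementary Cayley graph whose clique and independence numbers are at most $(2+o(1))\log m$.* Self-complementary Cayley graphs were used in a similar way, to color graph products, by Alon and Orlitsky (1995).

**Proposition 8** *For every sufficiently large $n$ there are $n$-vertex graphs $G,H$ with*

$$z_{\rm uni}\ge n/3\qquad\text{and}\qquad z_{\rm pat}=\mu\le55\sqrt n\,\log^{3/2}n .$$

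*Proof* Let $m=5^d$ be the least power of 5 that is at least $11\sqrt n\log^{3/2}n$. Let $F$ be a Cayley graph as above. Put $w=\omega(F)=\alpha(F)$ and $t=\lceil n/m\rceil$. For large $n$ we have $m\le n$, $w\le3\log n$ and $t\le2n/m$, so

$$t^2w^3\le\frac{108\,n^2\log^3n}{m^2}\le n. \tag{7}$$

Obtain $G$ by substituting for each vertex $x$ of $F$ a clique $K_x$ with $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ vertices, using $n$ vertices in all. Let $H$ be a copy of the complement of $G$, with $K_x'$ corresponding to $K_x$. Then $\omega(G)\le tw$ and $\alpha(G)\le w$.

Translations are automorphisms of $F$. So, for each $g\in\mathbb F_5^d$,

$$\sum_x y(K_x\times K'_{x+g})\le1$$

is a pattern inequality with pattern $F$. The supports of these $m$ inequalities partition all the pairs, and therefore $z_{\rm pat}\le m$.

One vertex from each $K_x$ induces $F$ in $G$. One vertex from each $K_x'$ induces the complement of $F$ in $H$, which is isomorphic to $F$. Hence $\mu\ge m$, and so $z_{\rm pat}=\mu=m$.

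Now let $S$ be a uniform conflict set. At most $2n$ of its pairs have an end of degree one. By (∗), at most $\alpha(G)\omega(G)\le tw^2$ vertices of $G$ have degree at least two. For each of them, the partners of degree at least two form a homogeneous set of $H$ by Proposition 3(b), so there are at most $tw$ of those. By (7),

$$|S|\le2n+t^2w^3\le3n.$$

Thus the vector with all entries $1/(3n)$ lies in $Q_{\rm uni}$, and its value is $n/3$. □

The exponent $1/2$ cannot be improved, even in comparison with the weakest of the three relaxations.

**Proposition 9** *For all graphs $G,H$ we have $z_{\rm CI}\le5z_{\rm pat}^2$. Consequently $z_{\rm CI}/z_{\rm pat}\le\sqrt{5n}$, where $n=\min\{|V(G)|,|V(H)|\}$.*

*Proof* Write $z=z_{\rm pat}\ge1$. By (1), $z_{\rm CI}\le n$. So the second claim follows from the first, and for the first we may assume $n>5z^2\ge5z$.

By linear programming duality, the conflict sets have weights $\lambda_S\ge0$ of total $z$ that cover every pair with weight at least one. For $j\in V(H)$, let $N(S,j)$ be the set of partners of $j$ that have degree at least two in $S$. It is homogeneous by Proposition 3(b). Give it the weight $5\lambda_S/(4|V(H)|)$. These weights have total $\zeta=5z/4$.

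A vertex $i\in V(G)$ belongs to $N(S,j)$ for at least $\deg_S(i)-1$ choices of $j$. Moreover, $\sum_S\lambda_S\deg_S(i)\ge|V(H)|$. So $i$ is covered with weight at least

$$\frac54\cdot\frac{|V(H)|-z}{|V(H)|}\ge1.$$

In the same way, $V(H)$ has a fractional cover by homogeneous sets of total weight $\zeta$. Label each set of the two covers as a clique or as an IS, choosing one label if both apply.

For a vertex $v$ of either graph, let $p_v$ be the minimum of 1 and the total weight of the cliques containing $v$. Then $1-p_v$ is at most the total weight of the ISs containing $v$.

Let $y\in Q_{\rm CI}$. Apply the Clique-IS inequality to every two oppositely labeled sets, one from each cover, multiply it by the product of their weights, and add. This gives

$$\sum_{i,j}y_{ij}\bigl(p_i(1-p_j)+(1-p_i)p_j\bigr)\le\zeta^2 .$$

By (1),

$$\sum_{i,j}y_{ij}p_ip_j\le\min\Bigl\{\sum_{i\in V(G)}p_i,\sum_{j\in V(H)}p_j\Bigr\}\le\zeta\min\{\omega(G),\omega(H)\}\le\zeta\mu\le\zeta z.$$

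The same argument with ISs gives $\sum_{i,j}y_{ij}(1-p_i)(1-p_j)\le\zeta z$. Adding the three bounds, we obtain $\sum_{i,j}y_{ij}\le\zeta^2+2\zeta z=\frac{65}{16}z^2\le5z^2$. □

For weighted objectives we use the worst-case measure of Goemans (1995). Let $\rho(G,H)$ be the maximum of $y(S)$ over all $y\in Q_{\rm uni}$ and all conflict sets $S$. This is the least $\rho$ with $Q_{\rm uni}\subseteq\rho\,Q_{\rm pat}$. Equivalently, it is the largest ratio between the two bounds over nonzero nonnegative objectives.

**Proposition 10** *The maximum of $\rho(G,H)$ over $n$-vertex graphs $G,H$ is $\Theta(n/\log n)$.*

*Proof* A graph on $N$ vertices has a homogeneous set of size at least $\frac12\log N$ (Erdős and Szekeres, 1935). The pattern of a facet has at most $n$ vertices. Remove such sets from it while more than $\sqrt n$ vertices remain, and split the rest into singletons. This partitions the pattern into $O(n/\log n)$ homogeneous sets. The blocks indexed by each of them form a uniform conflict set, which proves the upper bound.

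For the lower bound we use the counting argument of Erdős (1947). Let $k=\lceil3\log n\rceil$. There are at most $k^k$ cluster graphs on $k$ labeled vertices. In a uniformly random $n$-vertex graph, the expected number of $k$-sets that induce a cluster graph or the complement of one is therefore at most

$$2\binom nk k^k2^{-\binom k2}\le2\bigl(en\,2^{-(k-1)/2}\bigr)^k=o(1).$$

Take $G$ with no such set. Let $H$ be a copy of its complement, with $v'$ corresponding to $v$. The diagonal $\Delta=\{(v,v'):v\in V(G)\}$ is a conflict set.

If $S$ is uniform, no two vertices $v$ with $(v,v')\in S$ are siblings in $S$. By (∗), there are fewer than $k$ of them. Hence the vector equal to $1/k$ on $\Delta$ and to zero elsewhere lies in $Q_{\rm uni}$, and $\rho(G,H)\ge n/k$. □

## 6 Conclusions

Every facet of the **MCIS** polytope with integer coefficients and right-hand side one consists of stars and coronas arranged along a pattern, and (F1)–(F3) decide which arrangements define facets. The facet families of Piva and de Souza use only edgeless and complete patterns. Allowing all patterns improves their dual bound by a factor $n^{1/2+o(1)}$ in the extreme case.

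A factor of order $\log^{3/2}n$ remains between Propositions 8 and 9. These are worst-case comparisons, and we have not studied separation or carried out computational experiments. The facets with larger right-hand side are not classified here. Proposition 7 shows that, already for right-hand side two, they cannot all be specified with the $O(n\log n)$ bits that suffice for a pattern inequality.
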